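\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\bO}{{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Accuracy Threshold for Smooth Min-Max Games Under an Approximate Polyak-{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
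Stationary points of a smooth non-convex non-concave min-max game can be found efficiently when the maximizing player satisfies the Polyak-{\L}ojasiewicz (PL) condition. We ask what remains of this when the condition holds only up to an additive error $\delta$, so that the inner problem may have spurious stationary points as much as $\delta$ below its maximum. For smooth games that are $\ell$-weakly convex in the minimizing variable and whose value function is bounded below, we show that tractability has a threshold at exactly $\eps=\sqrt{\ell\delta}$. At any fixed factor above it, a proximal continuation method finds an $\eps$--stationary point with $\bO(\eps^{-2})$ gradients. The bound is independent of the dimension and polynomial in the condition number. At any fixed factor below it, $\eps$--stationary points still exist, but two lower bounds apply. When the condition number is a large enough constant, deterministic methods need a number of gradients at least linear in the dimension. When it is a large enough polynomial in the dimension, randomized methods need exponentially many gradients and the problem is PPAD-hard.
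\end{abstract}

\section{Problem Formulation}
We study the zero-sum game
\begin{align}
\min_\theta\max_\alpha\;\; f(\theta,\alpha),\label{eq:game}
\end{align}
where $\theta$ and $\alpha$ range over finite-dimensional Euclidean spaces. Its value function is $g(\theta)=\sup_\alpha f(\theta,\alpha)$, and we write $g^*=\inf_\theta g(\theta)$.

\begin{definition}[Approximate Stationarity]
A pair $(\theta,\alpha)$ is \emph{$\eps$--stationary} if $\|\nabla_\theta f(\theta,\alpha)\|\le\eps$ and $\|\nabla_\alpha f(\theta,\alpha)\|\le\eps$.
\end{definition}

Sanjabi, Razaviyayn and Lee \cite{SRL} showed that $\widetilde\bO(\eps^{-2})$ gradients are enough to find such a pair when $-f(\theta,\cdot)$ satisfies the PL inequality for every $\theta$; see also \cite{NSHLR}. Their argument relies on every stationary point of the inner problem being a global maximizer. This is a demanding requirement. For a restricted parametric model, gradient domination is often available only up to an additive approximation error, as in policy optimization \cite{AKLM,YGL}. We therefore allow such an error.

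\begin{definition}[Approximate PL-Game]
The game \eqref{eq:game} is a \emph{$(\mu,\delta)$-PL-game} if $g$ is finite and
\begin{align}
\frac12\|\nabla_\alpha f(\theta,\alpha)\|^2\ \ge\ \mu\big(g(\theta)-f(\theta,\alpha)-\delta\big)\qquad\text{for all }\theta,\alpha.\label{eq:PL}
\end{align}
\end{definition}

The case $\delta=0$ is the setting of \cite{SRL}. For $\delta>0$ the inner problem can have many local maxima and saddle points, and $g$ need not be differentiable. The class is stable under perturbation: adding a function $R$ with $|R|\le a$ and $\|\nabla_\alpha R\|\le b$ to a $(\mu,0)$-PL-game gives a $(\mu/2,\,2a+b^2/\mu)$-PL-game.

\begin{assumption}\label{ass}
There are constants $0<\mu\le\ell\le L$, $\delta\ge0$ and $\Delta>0$ such that:
\begin{enumerate}
\item[(i)] $\nabla f$ is $L$-Lipschitz, and $f(\cdot,\alpha)+\frac\ell2\|\cdot\|^2$ is convex for every $\alpha$;
\item[(ii)] the game is a $(\mu,\delta)$-PL-game;
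\item[(iii)] at the given initial pair $(\theta_0,\alpha_0)$, each of $g(\theta_0)-g^*$, $\;g(\theta_0)-f(\theta_0,\alpha_0)$ and $\|\nabla_\theta f(\theta_0,\alpha_0)\|^2/\ell$ is at most $\Delta$.
\end{enumerate}
We denote the class of these games by $\cG(\ell,L,\mu,\delta,\Delta)$ and call $\kappa=L/\mu$ the condition number.
\end{assumption}

The Lipschitz constant of $\nabla_\theta f$ in $\theta$, called $L_{11}$ in \cite{SRL}, is always a valid choice of $\ell$. The requirement $\mu\le\ell$ can be met by decreasing $\mu$. The error $\delta$ does not affect the existence of solutions.

\begin{proposition}\label{prop:exist}
Under Assumption~\ref{ass}, an $\eps$--stationary pair exists for every $\eps>0$.
\end{proposition}

Our question is for which $\eps$ such a pair can be \emph{found}. The answer is given by the product of the two players' defects, the non-convexity $\ell$ of the minimizer and the error $\delta$ of the maximizer. Section~\ref{sec:lower} treats $\eps^2<\ell\delta$ and Section~\ref{sec:upper} treats $\eps^2>\ell\delta$. All proofs are in the appendix.

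\section{Iteration Complexity Lower Bounds Below the Threshold}\label{sec:lower}
An algorithm knows the dimensions and the constants of Assumption~\ref{ass}. It may query any pair $(\theta,\alpha)$, and it receives $f$ and $\nabla f$ there. Games that do not depend on $\alpha$ give the familiar lower bound of order $\eps^{-2}$ \cite{CDHS,SRL}. Below $\sqrt{\ell\delta}$, no bound in terms of $\eps$ and the constants is possible for deterministic methods.

\begin{theorem}\label{thm:dim}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $\ell,\delta>0$ and $0<\eps^2\le(1-\gamma)\ell\delta$. Any deterministic algorithm that finds an $\eps$--stationary pair for all games in $\cG(\ell,C_\gamma\ell,\ell,\delta,2\delta)$ on $\R^d\times\R^{2d}$ makes at least $(d-3)/4$ queries in the worst case.
\end{theorem}

If the condition number may grow polynomially with the dimension, the cost becomes exponential and randomization does not help.

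\begin{theorem}\label{thm:exp}
There is an absolute constant $C$ such that the following holds for every $\gamma\in(0,1)$ and all $n\ge n_0(\gamma)$. Let $\ell,\delta>0$ and $0<\eps^2\le(1-\gamma)\ell\delta$. Consider the games in $\cG(\ell,n^C\ell,\ell,\delta,2\delta)$ with
\[
\dim\theta=\bO(1/\gamma),\qquad \dim\alpha=4n+\bO(1/\gamma).
\]
\begin{enumerate}
\item[(a)] Any randomized algorithm that finds an $\eps$--stationary pair of each such game with probability at least $2/3$ makes $\Omega(2^{n/2})$ queries in the worst case.
\item[(b)] For fixed rational $\ell,\delta,\eps$, finding an $\eps$--stationary pair is PPAD-hard. Here membership in the class is promised, and the game is given by a program that approximates $f$ and $\nabla f$ in time polynomial in $n$, the input length and the number of bits requested.
\end{enumerate}
\end{theorem}

Both theorems come from one game. Ignoring small terms, it is
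\[
-\tfrac12\|\theta-c\|^2+\langle c,\xi\rangle,\qquad \alpha=(c,\xi),\qquad \xi\ge0,\quad\|\xi\|\le1,
\]
with the constraints enforced by a penalty. Here $\ell=1$, and $\nabla_\theta f=\xi$ wherever $\alpha$ is stationary. The PL error is half the squared diameter of the range of $\xi$. The nonnegative part of the unit ball has diameter $\sqrt2$, so $\delta=1$. This is the extremal configuration of Jung's theorem in high dimension.

We then add a perturbation that is small in value and in gradient. It prevents the algorithm from finding any stationary $\alpha$ with $\|\xi\|<1$, and so it keeps $\|\nabla_\theta f\|$ from falling much below $1=\sqrt{\ell\delta}$. For Theorem~\ref{thm:dim}, the perturbation always pushes $\xi$ into coordinates that $c$ has hardly used. For Theorem~\ref{thm:exp}, it makes every stationary $\alpha$ with $\|\xi\|<1$ encode a solution of an exponentially large Sperner problem.

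\begin{remark}
Hardness of general non-convex non-concave games was proved in \cite{DSZ} for coupled constraints and in \cite{BC,BCCH} for product constraints. Those results concern inverse-polynomial accuracy and impose no gradient domination, so they do not locate a threshold. The shift mechanism behind Theorem~\ref{thm:dim} follows the Lipschitz maps without approximate fixed points in \cite{LS}, and its adversary is the usual resisting oracle \cite{CDHS}. Theorem~\ref{thm:exp} uses the known hardness of the planar Sperner problem \cite{FISV,CD}.
\end{remark}

\section{Finding Approximate Stationary Points Above the Threshold}\label{sec:upper}
The method of \cite{SRL} imitates gradient descent on $g$, which is no longer smooth. We use proximal steps instead, as is done for concave and exact PL games in \cite{ZXSL,YOLH}. Fix a center $z$ and a weight $p>\ell$. The function
\[
h(\alpha)=\min_\theta\ f(\theta,\alpha)+\frac p2\|\theta-z\|^2
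\]
is smooth and at most $g(z)$, so gradient ascent reaches a nearly stationary point of it. Suppose that the resulting pair $(\theta,\alpha)$ is not $\eps$--stationary. Then $p\|\theta-z\|>\eps$, and \eqref{eq:PL} gives roughly $h(\alpha)\ge g(\theta)-\delta+\eps^2/(2p)$. With $p\approx\ell$, this proves a decrease of $g$ when $\eps^2>2\ell\delta$.

To reach the threshold, we keep $z$ fixed and raise $p$ from $\ell$ to infinity, continuing the ascent as we go. The derivative of $h(\alpha)$ with respect to $1/p$ is $-\frac12\|\nabla_\theta f\|^2$. Hence we either meet an $\eps$--stationary pair on the way, or gain a further $\eps^2/(2\ell)$ while remaining below $g(z)$. In the second case the \emph{first} proximal step has decreased $g$ by about $\eps^2/\ell-\delta$, and we go back and take it.

Algorithm~\ref{alg} implements this idea. Given an integer $J$, its parameters are
\begin{align}
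p_j=\frac{J\ell}{J-j},\qquad \zeta=\frac\eps J\sqrt{\frac\mu\ell},\qquad \chi=\frac{2JL}{\ell},\qquad \tau=\frac\zeta\chi.\label{eq:par}
\end{align}

\begin{algorithm}
\caption{Multi-step Gradient Descent Ascent with Proximal Continuation}
\label{alg}
\begin{algorithmic}
\State INPUT: $\eps$, $J$, $\theta_0$, $\alpha_0$. Set $(\theta,\alpha)=(\theta_0,\alpha_0)$.
\Loop \Comment{one \emph{round}}
\State Set $z=\theta$
\For{$j=1,\dots,J-1$} \Comment{one \emph{stage}}
\State Let $F_j(\theta,\alpha)=f(\theta,\alpha)+\frac{p_j}{2}\|\theta-z\|^2$
\While{$\|\nabla_\theta F_j\|>\tau$ or $\|\nabla_\alpha f\|>\zeta$}
\If{$\|\nabla_\theta F_j\|>\tau$}
\State Set $\theta=\theta-\nabla_\theta F_j/(p_j+L)$
\Else
\State Set $\alpha=\alpha+\frac{\tau}{2L}\nabla_\alpha f/\|\nabla_\alpha f\|$
\EndIf
\EndWhile
\State Set $(\theta^j,\alpha^j)=(\theta,\alpha)$ and $v_j=\nabla_\theta f(\theta^j,\alpha^j)$
\State If $\|v_j\|\le\eps$, return $(\theta^j,\alpha^j)$
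\EndFor
\State Set $(\theta,\alpha)=(\theta^1,\alpha^1)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass} hold, let $\gamma\in(0,1]$, and let $\eps>0$ satisfy $\ell\delta\le(1-\gamma)\eps^2$. Let $J$ be the least positive integer with $(5+\ln J)/J\le\gamma$. Then every round that ends without returning satisfies
\begin{align}
g(z)-g(\theta^1)\ \ge\ \frac{\gamma}{8J\ell}\sum_{j=1}^{J-1}\|v_j\|^2.\label{eq:descent}
\end{align}
\end{lemma}

The decrease in \eqref{eq:descent} also pays for all the inner iterations, so no logarithm of $1/\eps$ appears.

\begin{theorem}\label{thm:upper}
Under the hypotheses of Lemma~\ref{lem:descent}, and with $\Delta\ge\eps^2/\ell$, Algorithm~\ref{alg} returns an $\eps$--stationary pair after
\[
\bO\Big(J^7\cdot\frac L\ell\cdot\frac{\kappa L\Delta}{\eps^2}\Big)
\]
gradient evaluations. Here $J=\bO(\gamma^{-1}\log(2/\gamma))$ and the hidden constants are absolute.
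\end{theorem}

\begin{corollary}
Fix $\ell,\delta,\eps>0$, and consider the games of Assumption~\ref{ass} with arbitrary $L$, $\mu$, $\Delta$ and dimensions.
\begin{itemize}
\item If $\eps>\sqrt{\ell\delta}$, an $\eps$--stationary pair can be found with a number of queries that is polynomial in $L$, $1/\mu$, $\Delta$ and independent of the dimensions.
\item If $\eps<\sqrt{\ell\delta}$, no randomized algorithm finds one with probability $2/3$ using a number of queries polynomial in $L$, $1/\mu$, $\Delta$ and the dimensions.
\end{itemize}
\end{corollary}

We make no claim at $\eps=\sqrt{\ell\delta}$. The hard games have $\nabla^2_{\theta\theta}f=-\ell I$, so the threshold is the same if $\ell$ is read as $L_{11}$. The exact constant does use the freedom to take $L/\ell$ large. If one insists on $\ell=L$, Theorem~\ref{thm:upper} and Theorem~\ref{thm:dim} with $\gamma=1/2$ still place the limit of deterministic dimension-free methods within an absolute constant factor of $\sqrt{L\delta}$, provided that $\kappa\ge C_{1/2}$ and $\Delta\ge2\delta$.

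\begin{remark}
With $\ell=L$ and $\delta\le\eps^2/(2L)$, Theorem~\ref{thm:upper} gives $\bO(\kappa L\Delta/\eps^2)$. This is the rate obtained in \cite{YOLH} for exact PL-games. Pan and Li \cite{PL} proved that rate optimal for deterministic methods when stationarity is measured by $\|\nabla g\|$. Thus an error of order $\eps^2/L$ in the PL inequality leaves the rate unchanged, however large $\kappa$ is.

The closest earlier results with an error $\delta$ assume an approximate maximization oracle. They reach accuracy of order $\sqrt{\kappa L\delta}$ for $\nabla g$ under strong concavity \cite{SND}, and of order $\sqrt{L\delta}$ for the gradient of a Moreau envelope of $g$ in general \cite{JNJ}. The latter guarantee does not supply a stationary pair of the game, and neither result has a matching lower bound. A different way to limit non-concavity, through the size of the maximization domain, is studied in \cite{OBR}.
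\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:upper} uses \eqref{eq:PL} only where $\|\nabla_\alpha f\|\le\zeta$. So (ii) in Assumption~\ref{ass} can be replaced by the condition that $\|\nabla_\alpha f\|\le\zeta_0$ implies $g-f\le\delta$, for some $\zeta_0>0$. One then runs the algorithm with $\mu=\ell\min\{1,\zeta_0^2/\eps^2\}$. In this form the theorem covers every smooth game satisfying (i) and (iii) in which nearly stationary responses are within $\delta$ of optimal.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AKLM} A.~Agarwal, S.~Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.
\bibitem{BC} M.~Bernasconi and M.~Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
\bibitem{BCCH} M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
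\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CD} X.~Chen and X.~Deng. On the complexity of 2D discrete fixed point problem. \emph{Theoret. Comput. Sci.}, 410, 2009.
\bibitem{DSZ} C.~Daskalakis, S.~Skoulakis, and M.~Zampetakis. The complexity of constrained min-max optimization. In \emph{STOC}, 2021.
\bibitem{FISV} K.~Friedl, G.~Ivanyos, M.~Santha, and Y.~F. Verhoeven. On the black-box complexity of Sperner's lemma. arXiv:quant-ph/0505185, 2005.
\bibitem{JNJ} C.~Jin, P.~Netrapalli, and M.~I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{ICML}, 2020.
\bibitem{LS} P.-K. Lin and Y.~Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proc. Amer. Math. Soc.}, 93, 1985.
\bibitem{NSHLR} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D. Lee, and M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. In \emph{NeurIPS}, 2019.
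\bibitem{OBR} D.~M. Ostrovskii, B.~Barazandeh, and M.~Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv preprint, 2021.
\bibitem{PL} S.~Pan and J.~Li. Lower bounds for nonconvex-P{\L} minimax optimization. arXiv:2608.26799, 2026.
\bibitem{SRL} M.~Sanjabi, M.~Razaviyayn, and J.~D. Lee. Solving non-convex non-concave min-max games under Polyak-{\L}ojasiewicz condition. arXiv:1812.02878, 2018.
\bibitem{SND} A.~Sinha, H.~Namkoong, and J.~Duchi. Certifying some distributional robustness with principled adversarial training. In \emph{ICLR}, 2018.
\bibitem{YOLH} J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. In \emph{AISTATS}, 2022.
\bibitem{YGL} R.~Yuan, R.~M. Gower, and A.~Lazaric. A general sample complexity analysis of vanilla policy gradient. In \emph{AISTATS}, 2022.
\bibitem{ZXSL} J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. In \emph{NeurIPS}, 2020.
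\end{thebibliography}

\appendix
\section{Proofs}
We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, entrywise for vectors. The constructions use the step function
\[
\sigma(s)=\sin^2\big(\tfrac\pi2\min\{1,s_+\}\big).
\]
It equals $0$ for $s\le0$ and $1$ for $s\ge1$. Its derivative is Lipschitz and satisfies $0\le\sigma'\le\pi\sqrt\sigma$.

\subsection{Proof of Proposition \ref{prop:exist}}
Suppose that $\|\nabla f\|>\eps$ everywhere. Then $\Phi=\mathrm{id}+\frac\eps L\nabla f/\|\nabla f\|$ is continuous, moves each pair by $\eps/L$, and raises $f$ by at least $\eps^2/(2L)$. Choose $k$ with $k\eps^2/(2L)>\Delta+\delta+1$, and let $B$ be the closed ball of radius $k\eps/L$ around $\theta_0$.

By \eqref{eq:PL}, $g(\theta)-f(\theta,\alpha_0)$ is bounded on $B$, and an ascent step in $\alpha$ with step size $1/L$ multiplies $(g-f-\delta)_+$ by at most $1-\mu/L$. A fixed number of such steps from $\alpha_0$ therefore gives a continuous map $\alpha(\theta)$ with $f(\theta,\alpha(\theta))\ge g^*-\delta-1$ on $B$.

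Let $\Theta(\theta)$ be the first component of $\Phi^k(\theta,\alpha(\theta))$. The map $\theta\mapsto\theta_0+\theta-\Theta(\theta)$ sends $B$ to itself. By Brouwer's theorem, $\Theta(\theta)=\theta_0$ for some $\theta$. This produces a value $f(\theta_0,\cdot)>g^*+\Delta\ge g(\theta_0)$, which is impossible. \qed

\subsection{Proofs of Lemma \ref{lem:descent} and Theorem \ref{thm:upper}}
Fix a round with center $z$. Define
\[
h_j(\alpha)=\min_\theta F_j(\theta,\alpha)\quad(1\le j<J),\qquad h_J(\alpha)=f(z,\alpha),
\]
and let $\hat\theta_j(\alpha)$ be the minimizer. All $h_j$ are at most $g(z)$. The choice of $J$ gives $J\ge5$ and $\gamma\ge1/J$, and \eqref{eq:par} gives $\zeta\le\eps/J$ and $\tau\le\eps/(2J^2)$.

\begin{lemma}\label{lem:steps}
In stage $j$:
\begin{enumerate}
\item[(a)] each descent step multiplies $\|\nabla_\theta F_j\|$ by at most $1-1/\chi$;
\item[(b)] each ascent step increases $h_j(\alpha)$ by at least $\mu\eps^2/(16J^3L^2)$;
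\item[(c)] if the stage ends with $\|v_j\|>\eps$, then $h_{j+1}(\alpha^j)-h_j(\alpha^j)\ge\lambda_j\|v_j\|^2/\ell$, where
\[
\lambda_j=\Big(1-\frac1J\Big)\frac{j}{2J(j+1)}\ge\frac1{8J}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F_j(\cdot,\alpha)$ is $(p_j+L)$-smooth and strongly convex with modulus $m_j=p_j-\ell=j\ell/(J-j)\ge\ell/J$. Moreover $(p_j+L)/m_j\le J+JL/\ell\le\chi$. So the descent map is a $(1-1/\chi)$-contraction, and comparing consecutive step lengths proves (a).

The map $\hat\theta_j$ is $(JL/\ell)$-Lipschitz. Hence $\nabla h_j(\alpha)=\nabla_\alpha f(\hat\theta_j(\alpha),\alpha)$ is $\chi L$-Lipschitz. Whenever $\|\nabla_\theta F_j(\theta,\alpha)\|\le\tau$, we have $\|\theta-\hat\theta_j(\alpha)\|\le J\tau/\ell$, and therefore
\begin{align}
\|\nabla f(\theta,\alpha)-\nabla f(\hat\theta_j(\alpha),\alpha)\|\le\zeta/2.\label{eq:inexact}
\end{align}
An ascent step thus moves a distance $\zeta/(2\chi L)$ in a direction where $h_j$ has slope at least $\zeta/2$. It gains at least $\zeta^2/(8\chi L)$, which is the quantity in (b).

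For (c), put $\hat\theta=\hat\theta_j(\alpha^j)$ and $\hat v=\nabla_\theta f(\hat\theta,\alpha^j)=p_j(z-\hat\theta)$. By \eqref{eq:inexact}, $\|\hat v\|\ge\|v_j\|-\eps/(2J)$, so $\|\hat v\|^2\ge(1-1/J)\|v_j\|^2$. For $j<J-1$ and every $\theta$,
\begin{align*}
F_{j+1}(\theta,\alpha^j)-h_j(\alpha^j)&\ge\frac{m_j}2\|\theta-\hat\theta\|^2+\frac{p_{j+1}-p_j}2\|\theta-z\|^2\\
&\ge\frac{m_j(p_{j+1}-p_j)}{2m_{j+1}}\|z-\hat\theta\|^2=\frac{j}{j+1}\cdot\frac{\|\hat v\|^2}{2J\ell}.
\end{align*}
For $j=J-1$ we have $f(z,\alpha^j)-h_j(\alpha^j)\ge\frac{m_j}2\|z-\hat\theta\|^2$, which equals the same final expression.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
At the end of the first stage, \eqref{eq:PL} gives
\begin{align}
g(\theta^1)-f(\theta^1,\alpha^1)\le\delta+\frac{\zeta^2}{2\mu}=\delta+\frac{\eps^2}{2J^2\ell}\le\frac{\eps^2}\ell.\label{eq:gap}
\end{align}
Also $p_1\|\theta^1-z\|\ge\eps-\tau$, and $h_1(\alpha^1)\ge F_1(\theta^1,\alpha^1)-J\tau^2/(2\ell)$ by strong convexity. Therefore
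\[
h_1(\alpha^1)\ge g(\theta^1)-\delta+\frac{\eps^2}{2\ell}\Big[\Big(1-\frac1J\Big)^2-\frac2{J^2}\Big]\ge g(\theta^1)-\delta+\frac{\eps^2}{2\ell}\Big(1-\frac3J\Big).
\]
By Lemma~\ref{lem:steps}(b) and (c),
\[
g(z)\ge h_J(\alpha^{J-1})\ge h_1(\alpha^1)+\frac1\ell\sum_j\lambda_j\|v_j\|^2.
\]
Since $\sum_{j<J}\frac j{j+1}\ge J-1-\ln J$, we have $\sum_j\lambda_j\ge\frac12\big(1-\frac{2+\ln J}J\big)$. Combining these bounds,
\[
g(z)-g(\theta^1)\ge\frac{\eps^2}\ell\Big(1-\frac{5+\ln J}{2J}\Big)-\delta+\frac1{8J\ell}\sum_j\big(\|v_j\|^2-\eps^2\big).
\]
The first two terms together are at least $\gamma\eps^2/(2\ell)$, and every summand is positive. This implies \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A returned pair is $\eps$--stationary because $\zeta\le\eps$. It remains to count the steps. Give a round that starts at $(z,\alpha)$ the budget
\[
B=g(z)-h_1(\alpha)\le g(z)-f(z,\alpha)+\frac J{2\ell}\|\nabla_\theta f(z,\alpha)\|^2.
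\]
In the first round $B\le J\Delta$. In a later round, \eqref{eq:gap} gives $B\le J\|v_1\|^2/\ell$, where $v_1$ belongs to the preceding round. By \eqref{eq:descent}, the sum of $\|v_1\|^2$ over all completed rounds is at most $8J^2\ell\Delta$. So the budgets of all rounds, including the last one, sum to at most $9J^3\Delta$.

Within a round, the current value $h_j(\alpha)$ never decreases and never exceeds $g(z)$. Lemma~\ref{lem:steps}(b) and (c) now give, over the entire run,
\begin{align}
\#\{\text{ascent steps}\}=\bO\Big(\frac{J^6L^2\Delta}{\mu\eps^2}\Big),\qquad \sum_{\text{stages with }\|v_j\|>\eps}\|v_j\|^2=\bO(J^4\ell\Delta).\label{eq:count}
\end{align}
An ascent step leaves $\|\nabla_\theta F_j\|\le3\tau/2$, so at most $\chi$ descent steps follow it.

We finally count the descent steps that open a stage. A stage $j\ge2$ opens with $\|\nabla_\theta F_j\|\le2\tau+\|v_{j-1}\|$, because $p_j\le2p_{j-1}$. Stage $1$ opens with the gradient $v_1$ of the preceding round or, in the first round, with a gradient of norm at most $\sqrt{\ell\Delta}$. In every case the opening norm is at most $2r$, where $r\ge\eps$ is either $\sqrt{\ell\Delta}$ or one of the norms in \eqref{eq:count}. Each of those norms is used at most twice. By Lemma~\ref{lem:steps}(a), the opening steps and the constant overhead of the stage cost
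\[
\bO\Big(\frac{\chi r}\tau\Big)=\bO\Big(\chi\cdot\frac{J^2L}{\sqrt{\ell\mu}}\cdot\frac r\eps\Big)=\bO\Big(\chi\cdot\frac{J^2L^2r^2}{\ell\mu\eps^2}\Big).
\]
Summing with \eqref{eq:count}, the total is $\bO(\chi J^6L^2\Delta/(\mu\eps^2))$. This is the stated bound.
\end{proof}

\subsection{A Game at the Threshold}
Set $\eta=1/\lceil100/\gamma\rceil$. Let $X$ be a subspace of $\R^N$, and let $\xi_0\ge0$ be orthogonal to $X$ with $\|\xi_0\|^2\le\eta$. The variables are $\theta\in X$ and $\alpha=(c,\xi,u)$, where $c\in X$, $\xi\in\xi_0+X$, and $u$ lies in a further Euclidean space. Gradients in $\theta$, $c$ and $\xi$ are taken along $X$. Define
\begin{align}
\Psi(\xi)&=\frac2\eta\Big(\|\xi_-\|^2+(\|\xi\|-1)_+^2\Big),\nonumber\\
f_0(\theta,c,\xi)&=-\frac12\|\theta-c\|^2+\langle c,\xi\rangle+\frac\eta2\|\xi\|^2-\Psi(\xi),\nonumber\\
f(\theta,\alpha)&=f_0(\theta,c,\xi)-\dist(u,K)^2+R(\alpha),\label{eq:base}
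\end{align}
where $K$ is a closed convex set containing $0$. The initial pair is $\theta_0=0$, $\alpha_0=(0,\xi_0,0)$.

\begin{lemma}\label{lem:base}
Suppose that $|R|\le\eta$ and $\|\nabla R\|\le\eta$ everywhere. Then:
\begin{enumerate}
\item[(a)] $f$ is an $(\eta/8,\,1+9\eta)$-PL-game, $\nabla^2_{\theta\theta}f=-I$, and Assumption~\ref{ass}(iii) holds with $\Delta=2$;
\item[(b)] if $\|\nabla_\theta f\|\le1-3\eta$ and $\|\nabla_\alpha f\|\le\eta$, then $\|\xi\|<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=b+r$, where $b$ is the projection of $\xi$ onto the unit ball of $\R^N$. Since $b$ and $r$ are nonnegative multiples of $\xi$, we have $\xi=b_++r_+-\xi_-$. Decompose a second point $\xi'$ in the same way and let $s=\|\xi'-\xi\|$. Nonnegative vectors in the unit ball are at most $\sqrt2$ apart, so
\[
s\le\sqrt2+\|r'-r\|+\|\xi'_--\xi_-\|.
\]
The functions $\|\xi_-\|^2$ and $(\|\xi\|-1)_+^2$ are convex and $2$-smooth on $\R^N$, with gradients $-2\xi_-$ and $2r$. The standard lower bound for smooth convex functions gives
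\begin{align}
\Psi(\xi')-\Psi(\xi)-\langle\nabla\Psi(\xi),\xi'-\xi\rangle\ge\frac2\eta\big(\|\xi'_--\xi_-\|^2+\|r'-r\|^2\big)\ge\frac{(s-\sqrt2)_+^2}\eta.\label{eq:breg}
\end{align}
Completing the square,
\[
f_0=\phi(\xi)-\tfrac12\|c-\theta-\xi+\xi_0\|^2,\qquad \phi(\xi)=\langle\theta,\xi\rangle+\tfrac12\|\xi-\xi_0\|^2+\tfrac\eta2\|\xi\|^2-\Psi(\xi).
\]
The subtracted square is $\frac12\|\nabla_cf_0\|^2$, and $\nabla\phi=\nabla_cf_0+\nabla_\xi f_0$. By \eqref{eq:breg} and Young's inequality,
\[
\phi(\xi')-\phi(\xi)-\frac{\|\nabla\phi(\xi)\|^2}{2\eta}\le\Big(\frac12+\eta\Big)s^2-\frac{(s-\sqrt2)_+^2}\eta\le\frac{1+2\eta}{1-\eta(\frac12+\eta)}\le1+3\eta.
\]
Also $\dist(u,K)^2$ is a quarter of the squared norm of its gradient. For $\bar f=f-R$ we obtain
\begin{align}
\sup_\alpha\bar f-\bar f\le1+3\eta+\frac2\eta\|\nabla_\alpha\bar f\|^2.\label{eq:barPL}
\end{align}
The bounds on $R$ turn this into $g-f\le1+9\eta+\frac4\eta\|\nabla_\alpha f\|^2$, which is the PL claim.

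At the initial pair, $\nabla\bar f=0$ and $f\le2\eta$, so \eqref{eq:barPL} gives $g(\theta_0)-f(\theta_0,\alpha_0)\le1+5\eta$. The choice $\alpha=(\theta,\xi_0,0)$ shows that $g\ge-\eta$. This proves (a).

For (b), note that $\xi-\xi_0=\nabla_\theta f+\nabla_cf-\nabla_cR$. Hence $\|\xi\|^2\le(1-\eta)^2+\eta<1$.
\end{proof}

\paragraph{Rescaling.} Suppose that we have a family of games \eqref{eq:base} that are $L_0$-smooth and satisfy the hypothesis of Lemma~\ref{lem:base}, together with a tolerance $\nu\le\eta$. We claim that it is enough to prove hardness of finding a pair with
\begin{align}
\|\xi\|<1\qquad\text{and}\qquad\|\nabla_\alpha f\|\le\nu.\label{eq:task}
\end{align}
Indeed, let $\delta_0=1+9\eta$ and $k=\sqrt{\ell\delta_0/\delta}$, and consider
\[
\tilde f(\theta,\alpha)=\frac\delta{\delta_0}\,f\big(k\theta,\ \alpha_0+k\alpha/\nu\big).
\]
Its PL constant is $\ell\eta/(8\nu^2)\ge\ell$, so it belongs to $\cG(\ell,\ell L_0/\nu^2,\ell,\delta,2\delta)$. We have $(1-\gamma)\delta_0\le(1-3\eta)^2$. So if $\eps^2\le(1-\gamma)\ell\delta$, an $\eps$--stationary pair of $\tilde f$ gives a pair with $\|\nabla_\theta f\|\le1-3\eta$ and $\|\nabla_\alpha f\|\le\nu$. By Lemma~\ref{lem:base}(b), that pair satisfies \eqref{eq:task}.

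\subsection{Proof of Theorem \ref{thm:dim}}
Take $X=\R^d$ and $\xi_0=0$, and omit $u$. For a small $\rho>0$, introduce the scaled variables $a=-c/(\eta\rho)$ and $b=\xi/\rho$, and put $a_0=1$. For $j=1,\dots,d$ define
\[
T_j=\sum_{i=j}^da_i^2,\qquad \omega_j=\sigma(2-T_j)^2,\qquad y_j=4\tanh(a_{j-1}),\qquad q_j=(b_j+y_j)_+.
\]
Fix a smooth nondecreasing function $\varphi$ that is the identity on $[0,100]$ and constant on $[200,\infty)$. The perturbation is
\[
R(c,\xi)=\eta\rho^2\,\sigma(2-\|\xi\|^2)\,\varphi(Z),\qquad Z=\frac12\sum_{j=1}^d\omega_jq_j^2.
\]

\paragraph{Step 1: $R$ is small and smooth, uniformly in $d$.}
Only the indices in the final segment $W=\{j:T_j<2\}$ contribute to $Z$. On it, $\|y_W\|^2\le16(1+2)$, so $\|y_W\|\le7$. On the support of $R$ we have $\|\xi\|\le\sqrt2$, so $\|q_W\|=\bO(1/\rho)$.

For $j\in W$ we have $\|\nabla_aT_j\|\le2\sqrt2$. Hence $\|\nabla_a\omega_j\|=\bO(\omega_j^{3/4})$, and $\|\nabla_a^2\omega_j\|=\bO(1)$ almost everywhere. Where $\varphi'(Z)\ne0$ we have $Z\le200$. There $\|\nabla_bZ\|=\bO(1)$, and by H\"older's inequality
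\[
\|\nabla_aZ\|=\bO\Big(1+\sum_j\omega_j^{3/4}q_j^2\Big)=\bO\big(1+Z^{3/4}\|q_W\|^{1/2}\big)=\bO(\rho^{-1/2}).
\]
Returning to $(c,\xi)$, we get $|R|=\bO(\rho^2)$ and $\|\nabla R\|=\bO(\rho^{1/2})$. We choose $\rho$ to be a small absolute multiple of $\eta^2$, so that Lemma~\ref{lem:base} applies.

The map $(a,b)\mapsto b+y$ has bounded first and second derivatives, uniformly in $d$. By the product rule, the gradient and the almost everywhere Hessian of $Z$ have norm $\bO(1+\|q_W\|^2)$. So $f$ is $L_0$-smooth with $L_0$ depending only on $\eta$. We take $\nu=\eta\rho/10$ and $C_\gamma=L_0/\nu^2$.

\paragraph{Step 2: no pair with $c_d=0$ satisfies \eqref{eq:task}.}
Suppose that one does, and let $e=\nabla_\xi f/(\eta\rho)$, so that $\|e\|\le1/10$. Since $\|\xi\|<1$, we have $\nabla_\xi f_0=c+\eta\xi+\frac4\eta\xi_-\ge c+\eta|\xi|$ entrywise. Therefore
\begin{align}
|b_j|+\varphi'(Z)\,\omega_jq_j\le a_j+e_j\qquad(1\le j\le d).\label{eq:kkt}
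\end{align}
In particular $\|a_-\|\le1/10$ and $\|b_W\|\le2$. Thus $Z\le\frac12(2+7)^2<100$ and $\varphi'(Z)=1$.

Let $k\ge1$ be the first index with $T_k\le1$, which exists because $T_d=0$. For $j\ge k$ we have $\omega_j=1$, so \eqref{eq:kkt} gives $(y_j)_+\le|b_j|+q_j\le a_j+e_j$. Hence
\begin{align}
\sum_{j=k}^d(y_j)_+^2\le1.1^2.\label{eq:small}
\end{align}
On the other hand, $\sum_{i=k-1}^{d-1}a_i^2\ge1$. Indeed, either $k=1$ and $a_0=1$, or $T_{k-1}>1$ and $a_d=0$. So $\sum_{i=k-1}^{d-1}(a_i)_+^2\ge0.99$. As $\tanh s\ge\frac34\min\{s,1\}$ for $s\ge0$, the left side of \eqref{eq:small} is at least $9\cdot0.99$. This is a contradiction.

\paragraph{Step 3: the adversary.}
Suppose that $\theta$, $c$ and $\xi$ are supported on the first $m$ coordinates. Then $q_j=0$ for $j\ge m+2$, and $\partial T_j/\partial a_i=0$ for $i>m$. So all three partial gradients of $f$ are supported on the first $m+1$ coordinates.

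The adversary expresses $\theta$, $c$ and $\xi$ in one orthonormal basis of $\R^d$, which it builds during the run. The choice of basis does not affect membership in the class. At each query it appends at most three basis vectors, so that the three queried vectors lie in the span of the basis so far, and then appends one more. The answer does not depend on how the basis is completed.

After $Q$ queries and the output, at most $4Q+3$ vectors have been chosen. If $4Q+3<d$, the output has $c_d=0$ in the completed basis, and Step~2 shows that it is incorrect. \qed

\subsection{Proof of Theorem \ref{thm:exp}}
A \emph{cell} is a triple $\{v,\,v+(e,0),\,v+(0,e)\}$ with $v\in\mathbb Z^2$ and $e=\pm1$. We use the following two known results.

\begin{lemma}[{\cite[Theorem 8]{FISV} and \cite{CD}}]\label{lem:sperner}
Label the integer points $(i,j)$ with $i,j\ge0$ and $i+j\le M$ by $0$, $1$, $2$. Suppose that label $1$ is absent when $i=0$, label $2$ when $j=0$, and label $0$ when $i+j=M$. Finding a cell that carries all three labels, with probability at least $2/3$, requires $\Omega(\sqrt M)$ label queries. When $M$ is a power of two and the labels are given by a circuit, the problem is PPAD-hard.
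\end{lemma}

We first encode this problem in a bounded function of many variables, one of which is a planar variable $\beta$. We then attach $\beta$ to two directions in which $f_0$ is convex.

\begin{lemma}\label{lem:gadget}
Let $n$ be large, and fix a labeling as above with $M=2^{n-2}$. There is a function $S(t,w,\beta)$ on $\R\times(\mathbb C^2)^{n+1}\times\R^2$ with the following properties.
\begin{enumerate}
\item[(a)] $|S|=\bO(n)$, $\|\nabla_\beta S\|=\bO(n)$, $\|\nabla S\|=\bO(n^6)$, and $\nabla S$ is $n^{\bO(1)}$-Lipschitz.
\item[(b)] The values of $S$ and $\nabla S$ at a point depend on $\bO(1)$ labels, whose positions are determined by the point. They can be approximated in polynomial time.
\item[(c)] Let $P$ be the set of $w$ whose entries all have modulus at most $1$, and let
\[
A=S+\dist(w,P)^2-\tfrac12n^{-3}\|\beta\|^2.
\]
From any point with $\|\nabla A\|\le n^{-6}$, a cell with three labels can be computed in polynomial time with $\bO(1)$ label queries.
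\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A planar vector field.} Extend the labeling to $\mathbb Z^2$. Forbid label $1$ when $i\le0$, label $2$ when $j\le0$, and label $0$ when $\max\{i,j,i+j\}\ge M$, and give each new point the least permitted label. A cell that is not inside the original triangle lies in one of the half-planes $i\le0$, $j\le0$, $i+j\ge M$. So no new cell carries three labels.

Let $Q(x)=x_1^2+x_1x_2+x_2^2$. In the norm $\sqrt Q$, the cells are unit equilateral triangles. Let $b(v)$ be $(-1,-1)$, $(1,0)$ or $(0,1)$ when $v$ has label $0$, $1$ or $2$ respectively, and define
\[
\Gamma(x)=\sum_{v\in\mathbb Z^2}\big(\tfrac12-Q(x-v)\big)_+^2\,b(v).
\]
The points with positive weight are less than $\sqrt2$ apart in this norm, so they belong to one cell. The nearest of them has $Q(x-v)\le1/3$ and weight at least $1/36$. A segment between two of the three label vectors stays at distance at least $1/\sqrt5$ from the origin. It follows that:
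\begin{itemize}
\item $\|\Gamma\|\le2$, and the derivative of $\Gamma$ is bounded and Lipschitz, with absolute constants;
\item if $\|\Gamma(x)\|<1/100$, the points with positive weight form a cell with three labels;
\item for $k=1,2$, we have $\Gamma_k(x)\ge0$ when $x_k\ge M+1$, and $\Gamma_k(x)\le0$ when $x_k\le-1$.
\end{itemize}

\emph{Encoding a position.} Write $w=(w_0,\dots,w_n)$ with $w_j\in\mathbb C^2$. Scalar functions act on both entries. Let $D(z)=2z^2/(1+|z|^4)$. This map doubles arguments and has bounded first and second derivatives. It satisfies $|D|\le1$, and $|D(z)|\ge0.97$ when $0.9\le|z|\le1.1$. Put
\[
r_j=w_j-D(w_{j-1})\qquad(1\le j\le n).
\]
Let $\cT(\epsilon)$ be the set of $w$ such that all these $r_j$ have norm at most $\epsilon$ and both entries of $w_0$ are within $\epsilon$ of $\{e^{\mathrm i\phi}:|\phi|\le\pi/2\}$. On $\cT(1/20)$, induction on $j$ shows that all entries have modulus in $[0.9,1.1]$ and that $|\arg(w_j/w_{j-1}^2)|\le0.06$. There we define
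\[
x(w)=2^n\arg w_0+\sum_{j=1}^n2^{n-j}\arg(w_j/w_{j-1}^2),\qquad G(w)=\Gamma(x(w)),
\]
and elsewhere we set $G=0$.

On $\cT(1/20)$ the function $x$ is continuous, and $e^{\mathrm ix(w)}=w_n/|w_n|$. Locally, therefore, $x$ is a branch of $\arg w_n$. So in the interior of $\cT(1/20)$, the first and almost everywhere second derivatives of $G$ are bounded by absolute constants. We also have $|2^{-n}x(w)-\arg w_0|\le0.06$ entrywise.

\emph{The function.} Let $H=n+3$ and $\psi(r)=\|r\|^2/(1+\|r\|^2)$. For $0\le t\le H$ define
\begin{align*}
s(t)&=n^5\sigma(t-n-1),\qquad r_0=w_0-\exp\big(\mathrm i\arctan(\beta-s(t)G(w))\big),\\
U&=10^4\sum_{j=0}^n\sigma(t-j)\,\psi(r_j)+\sigma(t-n-2),\qquad S=H\sigma(U)-t.
\end{align*}
At $t=0$ and at $t=H$ we have $S=0$ and $\nabla S=(-1,0,0)$ for all $w,\beta$. We extend $S$ to be $H$-periodic in $t$.

The field $G$ enters only when $t\ge n+1$. For these $t$, any residual $\|r_j\|>1/50$ with $0\le j\le n$ forces $U>1$. So $S=H-t$ outside $\cT(1/50)$ whatever $G$ is, and the discontinuity of $G$ is harmless. The chain rule now gives (a). Property (b) follows from the formulas. The margin between $1/50$ and $1/20$ allows membership in $\cT$ to be tested approximately.

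\emph{Proof of (c).} Suppose that $\|\nabla A\|\le n^{-6}$. By periodicity we may assume $0\le t\le H$. We show that $\partial_tA$ is at most $-1+o(1)$ unless $w$ encodes a solution.

First let $t\in[j,j+1]$ with $0\le j\le n$. Then $s=0$, and $w_j$ enters $U$ only through $r_j$. With $m=10^4H\sigma'(U)=\bO(n)$,
\[
\nabla_{w_j}A=\nabla_{w_j}\dist(w,P)^2+m\,\sigma(t-j)\frac{2r_j}{(1+\|r_j\|^2)^2}.
\]
The entries of $w_j-r_j$ have modulus at most $1$, so the two terms have a nonnegative inner product. Each therefore has norm at most $n^{-6}$. The bound on the first gives $\|r_j\|\le3$, and the bound on the second then gives $m\,\sigma(t-j)\psi(r_j)^2=\bO(n^{-6})$. Using $\sigma'\le\pi\sqrt\sigma$,
\[
\partial_tA=-1+m\,\sigma'(t-j)\psi(r_j)=-1+\bO(n^{-5/2}),
\]
which is a contradiction.

Hence $t\ge n+1$. Moreover $U<1$, since otherwise $\partial_tA=-1$. So $w\in\cT(1/50)$ and $\|r_0\|\le1/50$. Put $p=\beta-sG$. Then $|2^{-n}x_k(w)-\arctan p_k|\le0.1$ for $k=1,2$. The sign property of $\Gamma$ gives $G_kp_k\ge0$ whenever $|p_k|\ge1$. Consequently
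\begin{align}
\langle G,\beta\rangle\ge s\|G\|^2-2\|G\|.\label{eq:outward}
\end{align}

Suppose that $t\le n+2$. On this interval $U$ depends on $(t,\beta)$ only through $\beta-s(t)G$. Since $\|\nabla_\beta S-n^{-3}\beta\|\le n^{-6}$, inequality \eqref{eq:outward} yields
\[
\partial_tA=-1-s'\langle G,\nabla_\beta S\rangle\le-1+n^{-3}s'\big(2\|G\|-s\|G\|^2\big)+2n^{-6}s'.
\]
Here $0\le s'\le\pi n^{5/2}\sqrt s\le\pi n^5$. For $s>0$ we also have $2\|G\|-s\|G\|^2\le\min\{4,1/s\}\le2/\sqrt s$. So $\partial_tA\le-1+\bO(n^{-1/2})$, which is again a contradiction.

Therefore $s=n^5$. By (a), $\|\beta\|\le n^3(\|\nabla_\beta S\|+n^{-6})=\bO(n^4)$. Now \eqref{eq:outward} gives $\|G\|=\bO(1/n)<1/100$, so a cell next to $x(w)$ carries three labels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
In this proof, constants in $\bO(\cdot)$ may depend on $\eta$. Take $N=4/\eta$, $X=\{x\in\R^N:\sum_ix_i=0\}$ and $\xi_0=(2/N,\dots,2/N)$. Then $\|\xi_0\|^2=\eta$, and the entries of $\xi$ always sum to $2$.

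\emph{Two convex directions.} Call a vector \emph{free at $\xi$} if it lies in $X$ and vanishes in every coordinate where $\xi_i\le0$. If $\|\xi\|<1$ and $y$ is free at $\xi$, the penalty $\Psi$ has zero derivative along $y$, so
\begin{align}
\langle y,\nabla_\xi f_0\rangle=\langle y,c+\eta\xi\rangle.\label{eq:free}
\end{align}
For $k=1,2$, define a free vector $B_k(\xi)$ by
\[
B_k(\xi)_i=(\xi_i)_+^2\sum_{j=1}^N(\xi_j)_+^2\,(i^k-j^k).
\]
If $\|\xi\|^2\le4/3$, then $\xi$ has at least three positive entries, by the Cauchy--Schwarz inequality. A relation $x_1B_1+x_2B_2=0$ makes $x_1i+x_2i^2$ constant over those indices $i$, which forces $x_1=x_2=0$. So $B_1$ and $B_2$ are independent on this compact set.

The Gram--Schmidt process and a rescaling give fields $E_1,E_2$ there, with Lipschitz derivatives, such that $\sqrt\eta E_1,\sqrt\eta E_2$ are orthonormal. Their $i$-th entries contain the factor $(\xi_i)_+^2$. Hence $E_k(\xi)$ and all its directional derivatives are free at $\xi$. Define
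\[
Y_k(c,\xi)=\sigma(6-5\|\xi\|^2)\,\sigma\big(2-\eta^2\|c\|^2/25\big)\,\langle E_k(\xi),c+\eta\xi\rangle,
\]
extended by zero. The map $Y=(Y_1,Y_2)$ has compact support and a Lipschitz derivative, and it does not depend on $n$.

\emph{The game.} Let $u=n^{-21/2}(t,w)$ and $K=\R\times n^{-21/2}P$, and put
\[
R(c,\xi,u)=-n^{-21}S(t,w,\beta),\qquad\text{where }\ \beta=n^{12}Y(c,\xi).
\]
By Lemma~\ref{lem:gadget}(a), $|R|=\bO(n^{-20})$, $\|\nabla_uR\|=\bO(n^{-9/2})$ and $\|\nabla_{c,\xi}R\|=\bO(n^{-8})$. So Lemma~\ref{lem:base} applies for large $n$. We take $\nu=n^{-18}$. For $n\ge n_0(\gamma)$, the rescaled game lies in $\cG(\ell,n^C\ell,\ell,\delta,2\delta)$ with an absolute $C$. Its dimensions are $N-1$ and $4n+2N+3$.

\emph{Decoding.} Suppose that \eqref{eq:task} holds. Then $\|\nabla_\xi f_0\|=\bO(n^{-8})$. This gives $\|c\|<5/\eta$, so both cutoffs in $Y$ equal $1$ near $(c,\xi)$. Apply \eqref{eq:free} to $E_k$ and to its derivative $\partial_{E_l}E_k$ in the direction $E_l$. We obtain $Y_k=\langle E_k,\nabla_\xi f_0\rangle$ and
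\[
\partial_{E_l}Y_k=\eta\langle E_k,E_l\rangle+\langle\partial_{E_l}E_k,\nabla_\xi f_0\rangle=\mathbf 1_{k=l}+\bO(n^{-8}).
\]
Consequently
\[
\langle E_l,\nabla_\xi f\rangle=Y_l-n^{-9}\sum_k(\partial_{E_l}Y_k)\,\partial_{\beta_k}S=n^{-9}\big(n^{-3}\beta_l-\partial_{\beta_l}S+\bO(n^{-7})\big).
\]
The left side is $\bO(n^{-18})$, so $\|\nabla_\beta A\|=\bO(n^{-7})$. Also $\nabla_uf=-n^{-21/2}\nabla_{t,w}A$, so $\|\nabla_{t,w}A\|\le n^{-15/2}$. For large $n$ we get $\|\nabla A\|\le n^{-6}$, and Lemma~\ref{lem:gadget}(c) produces a cell with three labels.

Each query to the game is answered with $\bO(1)$ label queries. The construction and the decoding take polynomial time. Both parts of the theorem now follow from Lemma~\ref{lem:sperner} with $M=2^{n-2}$.
\end{proof}

\end{document}
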